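# A One-Step Proof of the Wasserstein Bound for Cyclical SGLD

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of R. Zhang, Li, J. Zhang, Chen and Wilson (2020) bounds the 2-Wasserstein error of cyclical stochastic gradient Langevin dynamics (cSGLD) for smooth, dissipative, non-convex potentials. We give a short, self-contained proof. One Gaussian integral shows that a Langevin step contracts an explicit transport cost, and the theorem follows by iteration. The proof uses no Itô formula, change of measure, functional inequality or ergodic theorem. It also gives a bound that is uniform in time, holds for arbitrary stepsize schedules, and requires only a second moment of the initial law.

## 1 Introduction

For a strongly convex potential, the analysis of Langevin sampling is brief: each step contracts a distance and adds a small error. Cyclical SGLD was designed for multimodal targets, where a gradient step can push two points apart. The existing analyses of smooth dissipative potentials mainly follow two longer routes.

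*(i) Relative entropy.* R. Zhang et al. (2020, Theorem 2) adapt the argument of Raginsky et al. (2017). They interpolate the algorithm, pass to a Markov process with the same marginals, and apply Girsanov's theorem. Exponential moments and a weighted transport inequality then convert entropy to $W_2$. Convergence of the diffusion is imported from a log-Sobolev inequality and the Otto–Villani theorem. More direct entropy arguments (Vempala & Wibisono, 2019; Naldi et al., 2026) still need the log-Sobolev inequality.

*(ii) Contraction of the diffusion.* Chau et al. (2021), Farghly & Rebeschini (2021) and Y. Zhang et al. (2023) compare constant-stepsize SGLD with auxiliary diffusions. They import the quantitative Harris theorem of Eberle et al. (2019). They also use fourth moments of the iterates, which the variance assumption of R. Zhang et al. does not supply.

In this paper, we recover the pattern of the strongly convex proof by choosing a cost on which Gaussian noise acts in closed form. The mixing theorems that both routes import are replaced by a single calculation, Lemma 1. The diffusion enters only through its integral equation and the stationarity of the target.

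## 2 Preliminaries: SGLD with a Cyclical Stepsize Schedule

The target $\nu_\infty\propto e^{-U}$ on $\mathbb R^d$ is the stationary law of

$$dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,d\mathcal W_t, \tag{1}$$

where $\mathcal W$ is a Brownian motion. SGLD is the recursion

$$\theta_k=\theta_{k-1}-\alpha_k\big(\nabla U(\theta_{k-1})+\zeta_k\big)+\sqrt{2\alpha_k}\,\xi_k. \tag{2}$$

Here $\zeta_k$ is the error of the stochastic gradient, and $\xi_k\sim N(0,I)$ is independent of $(\theta_{k-1},\zeta_k)$. We write $\mu_k$ for the law of $\theta_k$. With $K$ iterations and $M$ cycles, where $M$ divides $K$, cSGLD takes

$$\alpha_k=\frac{\alpha_0}{2}\left[1+\cos\left(\frac{\pi\,\mathrm{mod}(k-1,K/M)}{K/M}\right)\right]. \tag{3}$$

For a cost $\rho$, let $W_\rho(\mu,\nu)$ be the infimum of $\mathbb E\rho(X,Y)$ over couplings with $X\sim\mu$ and $Y\sim\nu$. The cost $|x-y|^2$ gives $W_2^2$.

## 3 A Gaussian Transport Cost

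For a standard normal variable $Z$, put

$$F(t)=\mathbb E\,\mathrm{sgn}(t+Z)=\sqrt{2/\pi}\int_0^t e^{-z^2/2}\,dz .$$

This function is odd, increasing, bounded by $1$, and concave on $[0,\infty)$. Since the variances of independent Gaussians add,

$$\mathbb E F(t+\gamma Z)=F\big(t/\sqrt{1+\gamma^2}\big). \tag{4}$$

Our cost is

$$\rho(x,y)=F(\lambda|x-y|)\,\big(A+|x|^2+|y|^2\big). \tag{5}$$

In terms of the constants $L,B,m,b$ of Assumption 1 (Appendix A), we set

$$\lambda=L+1,\qquad D=4b+8B^2+4(d+2),\qquad A=4De^{4\lambda^2D/m},\qquad c=\min\{m/2,\;D/A\}.$$

A gradient step of size $h$ stretches $|x-y|$ by at most $1+Lh$. By (4), mirrored noise divides the argument of $F$ by the larger number $\sqrt{1+8\lambda^2h}$. This gain gives contraction on a large ball. Outside the ball, dissipativity contracts the second factor of (5).

**Related work on couplings.** The ingredients have precedents. Reflection coupling is due to Lindvall & Rogers (1986), and its discrete form appears in Bubley et al. (1998). Costs that multiply a bounded distance by a Lyapunov weight come from Hairer et al. (2011) and Eberle et al. (2019). The latter use the same product form as (5), with a corrected and truncated Gaussian-type integral in place of $F$.

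**Connection to total variation bounds.** Durmus & Moulines (2019) used the exact propagation of the Gaussian distribution function under discrete reflection to bound total variation. De Bortoli & Durmus (2019) combined the resulting many-step minorization with drift conditions. Here the quadratic weight goes through the same reflection identity, so one fixed cost contracts at every step. To our knowledge, this calculation is new.

**Connection to perturbed Euler schemes.** The plan of contracting the Euler kernel and treating the diffusion and SGLD as perturbations is that of Majka et al. (2020), who build on Eberle & Majka (2019). Their main Wasserstein theorems assume contractivity at infinity, which is stronger than dissipativity. They use a truncated coupling, a piecewise cost and further stepsize restrictions, none of which is needed with (5).

## 4 Theoretical Analysis

**Arbitrary schedules.** We first state a bound that does not depend on the shape of the schedule.

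**Theorem 1.** *Under Assumption 1, there is a constant $C_*$, depending only on $U$, the constants $L,B,m,b$ and $\mathbb E|\theta_0|^2$, such that for all deterministic stepsizes $0<\alpha_k\le\alpha_0$ and all $K$,*

$$W_2(\mu_K,\nu_\infty)\le C_*\left[\exp\Big(-\frac c2\sum_{k=1}^K\alpha_k\Big)+(\alpha_0+\sigma)^{1/4}\right].$$

**The cyclical schedule.** The main theorem of R. Zhang et al. (2020) follows, with three of its constants left free.

**Theorem 2.** *Under Assumption 1, fix any $C_0,C_1,C_2>0$. There are $C_3,C_4>0$, independent of $\alpha_0,K,M$ and $\sigma$, such that the schedule (3) satisfies*

$$
\begin{aligned}
W_2(\mu_K,\nu_\infty)\le{}& C_3\exp\Big(-\frac{K\alpha_0}{2C_4}\Big)+\Big(6+\frac{C_2K\alpha_0}{2}\Big)^{1/2}\\
&\times\left[\Big(\frac{3C_1\alpha_0^2K}{8}+\frac{\sigma C_0K\alpha_0}{2}\Big)^{1/2}+\Big(\frac{3C_1\alpha_0^2K}{16}+\frac{\sigma C_0K\alpha_0}{4}\Big)^{1/4}\right].
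\end{aligned}\tag{6}
$$

*If $\alpha_0=O(K^{-\beta})$ with $\beta>1$, then also*

$$W_2(\mu_K,\nu_\infty)\le C_3+\Big(6+\frac{C_2}{K^{\beta-1}}\Big)^{1/2}\left[\Big(\frac{2C_1}{K^{2\beta-1}}+\frac{2C_0}{K^{\beta-1}}\Big)^{1/2}+\Big(\frac{C_1}{K^{2\beta-1}}+\frac{C_0}{K^{\beta-1}}\Big)^{1/4}\right]. \tag{7}$$

**Remark 1.** *(i)* Since $C_0,C_1,C_2$ are arbitrary, they can be taken as small as in the original proof. *(ii)* For fixed $\alpha_0$, the right side of (6) diverges as $K\to\infty$, while the bound of Theorem 1 stays bounded. *(iii)* The initial law needs no density and no exponential moment.

## 5 Discussion

The cyclical bound reduces to a one-step inequality, and the cosine schedule matters only through its maximum and its sum. Our rate $c$ is a worst-case rate, exponentially small in the dimension. Entropy methods give better constants when a good log-Sobolev constant is known. Like the original theorem, Theorem 1 keeps a term in $\sigma$ that does not vanish with the stepsize. Y. Zhang et al. (2023) remove that term under additional assumptions on the stochastic gradient.

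## Appendix A. Assumptions

**Assumption 1.** There are $L,m>0$, $B,b\ge0$ and $\sigma\in[0,1]$ such that:

1. $\nabla U$ is $L$-Lipschitz and $|\nabla U(0)|\le B$.
2. $\langle x,\nabla U(x)\rangle\ge m|x|^2-b$ for all $x$.
3. $\mathbb E[\,|\zeta_k|^2\mid\theta_{k-1}]\le2\sigma(L^2|\theta_{k-1}|^2+B^2)$.
4. $\mathbb E|\theta_0|^2<\infty$.
5. $\mathbb E[\zeta_k\mid\theta_{k-1}]=0$ and $0<\alpha_0\le\min\{1,\,m/(4L^2)\}$.

Items 1–4 follow from Assumption 3 of R. Zhang et al. (2020). That paper writes both $L_U$ and $M_U$ for $L$, and both $\delta$ and $\sigma$ for $\sigma$.

Item 5 is imposed within their proof (their Appendix D), and neither half can simply be omitted. For $U(x)=|x|^2/2$, take either exact gradients with $M=K$ and $\alpha_0=3$, or the biased gradient $-x/3$ with $\sigma=8/9$. In both cases $\mathbb E|\theta_K|^2$ grows exponentially in $K$, so (6) fails.

## Appendix B. Proof of Theorem 1

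Constants $C$ may change from line to line and have the dependence allowed for $C_*$. We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. For a stepsize $0<h\le\alpha_0$, let $\Phi(x)=x-h\nabla U(x)$.

### B.1 Moments

We have $|\nabla U(x)|^2\le2(L^2|x|^2+B^2)$ and $4L^2h\le m$. Expanding the square and using dissipativity gives

$$|\Phi(x)|^2+2h^2(L^2|x|^2+B^2)\le(1-mh)|x|^2+(2b+4B^2)h. \tag{8}$$

Letting $|x|\to\infty$ shows that $mh\le1$. Both noises in (2) are centered, so (8) yields

$$\mathbb E|\theta_k|^2\le(1-m\alpha_k)\,\mathbb E|\theta_{k-1}|^2+D\alpha_k .$$

By induction, $\mathbb E|\theta_k|^2\le\max\{\mathbb E|\theta_0|^2,D/m\}$. Hence $\|\zeta_k\|_2\le C\sqrt\sigma$.

For a unit vector $n$ and $t\ge1$, dissipativity gives $\frac{d}{dt}U(tn)\ge mt-b$. Thus $U$ grows at least quadratically, and $\nu_\infty$ has moments of every order.

### B.2 Contraction

**Lemma 1.** *For all $x,y$, there is a coupling $(\bar X,\bar Y)$ of $N(\Phi(x),2hI)$ and $N(\Phi(y),2hI)$, measurable in $(x,y)$, such that*

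$$\mathbb E\rho(\bar X,\bar Y)\le(1-ch)\,\rho(x,y).$$

*Proof.* Let $u=\Phi(x)$, $v=\Phi(y)$ and $a=|u-v|$. If $a=0$, take $\bar X=\bar Y$. Otherwise put

$$n=\frac{u-v}{a},\qquad w=\frac{u+v}{2},\qquad s(z)=2\langle z-w,n\rangle,\qquad Rz=z-s(z)n .$$

The reflection $R$ exchanges $u$ and $v$. The two Gaussian densities are therefore $p$ and $q=p\circ R$, and $p>q$ exactly where $s>0$.

Place mass $\min(p,q)(z)\,dz$ at $(z,z)$ and mass $(p-q)_+(z)\,dz$ at $(z,Rz)$. The marginals are $p$ and $\min(p,q)+(q-p)_+=q$, so this is a coupling.

**The noise.** The function $G(z)=F(\lambda s(z))(A+|z|^2+|Rz|^2)$ satisfies $G\circ R=-G$, and it equals $\rho(z,Rz)$ where $s>0$. Since $\rho$ vanishes on the diagonal,

$$\mathbb E\rho(\bar X,\bar Y)=\int_{s>0}G\,(p-q)=\int_{\mathbb R^d}G\,p. \tag{9}$$

Under $p$, write $z=u+\sqrt{2h}\,(Zn+\xi^\perp)$, where $\xi^\perp$ is standard Gaussian on $n^\perp$ and independent of $Z$. With $\tau^2=8h$,

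$$s=a+\tau Z,\qquad |z|^2+|Rz|^2=\tfrac12s^2+2\big|w+\sqrt{2h}\,\xi^\perp\big|^2 .$$

The last term is independent of $s$ and has mean $2|w|^2+4(d-1)h$. By (4),

$$g(a):=\mathbb EF\big(\lambda(a+\tau Z)\big)=F\big(\lambda a/\sqrt{1+8\lambda^2h}\big).$$

Concavity and $g(0)=0$ give $g''(a)\le0$ and $ag'(a)\le g(a)$. Gaussian integration by parts then gives

$$\mathbb E[s^2F(\lambda s)]=(a^2+\tau^2)g(a)+2\tau^2ag'(a)+\tau^4g''(a)\le(a^2+24h)\,g(a).$$

Put $S=|x|^2+|y|^2$. Substituting into (9), using $\frac12a^2+2|w|^2=|u|^2+|v|^2$, and applying (8), we obtain

$$\mathbb E\rho(\bar X,\bar Y)\le g(a)\big(A+|u|^2+|v|^2+4(d+2)h\big)\le g(a)\big(A+(1-mh)S+Dh\big). \tag{10}$$

**The drift.** Put $t=\lambda|x-y|$. We have $a\le(1+Lh)|x-y|$ and

$$(1+Lh)(1+h)\le1+2\lambda h\le\sqrt{1+8\lambda^2h}.$$

Hence $g(a)\le F(t/(1+h))\le F(t-ht/2)$. Also $F(t)\le tF'(0)=e^{t^2/2}\,tF'(t)$ and $t^2/2\le\lambda^2S$. By concavity,

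$$g(a)\le F(t)-\tfrac h2\,tF'(t)\le\big(1-\tfrac h2e^{-\lambda^2S}\big)F(t).$$

Inserting this in (10) and dropping a nonpositive term gives

$$\mathbb E\rho(\bar X,\bar Y)\le F(t)\Big(A+S-h\big[mS+\tfrac A2e^{-\lambda^2S}-D\big]\Big).$$

If $S\ge4D/m$, then $mS/2\ge2D$. Otherwise $\frac A2e^{-\lambda^2S}\ge2D$, by the choice of $A$. In both cases the square bracket is at least $D+mS/2\ge c(A+S)$. ∎

### B.3 Iteration

We need two properties of the cost. Write $r=|x-y|$. First, $F(\lambda r)\ge\frac23\min(r,1)$ by concavity and $F(1)>\frac23$. Since $r^2\le\min(r,1)(1+r^2)$ and $1+r^2\le2(A+|x|^2+|y|^2)$, we get

$$|x-y|^2\le3\rho(x,y). \tag{11}$$

Second, $|x|^2\le2r^2+2|y|^2$, and $(1+r^2)F'(\lambda r)$ is bounded. Off the diagonal, therefore,

$$|\nabla\rho(x,y)|\le\sqrt2\,\lambda F'(\lambda r)\big(A+2r^2+3|y|^2\big)+2|x|+2|y|\le C\big(1+|x|+|y|^2\big).$$

A segment in $\mathbb R^{2d}$ either lies in the diagonal, where $\rho=0$, or meets it at most once. Integrating along the segment gives

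$$|\rho(x',y')-\rho(x,y)|\le C\big(1+|x|+|x'|+|y|^2+|y'|^2\big)\big(|x'-x|+|y'-y|\big). \tag{12}$$

The weight grows only linearly in $x$ and $x'$, which is why second moments of the algorithm suffice.

Now let $h=\alpha_k$. Take any coupling $(X,Y)$ of $\mu_{k-1}$ and $\nu_\infty$. Given $(X,Y)$, draw $(\bar X,\bar Y)$ as in Lemma 1. We correct each coordinate in turn.

**Gradient error.** The variable $\bar X$ has the law of $\theta_k+h\zeta_k$. Using the conditional law of $\theta_k$ given $\theta_k+h\zeta_k$, we can draw $X'\sim\mu_k$ with

$$\|X'-\bar X\|_2=h\|\zeta_k\|_2\le Ch\sqrt\sigma .$$

**Discretization error.** Let $(Y_t)$ be a stationary solution of (1). Then $\bar Y$ has the law of $\Phi(Y_0)+\sqrt2\,\mathcal W_h$, and

$$Y_h-\big(\Phi(Y_0)+\sqrt2\,\mathcal W_h\big)=\int_0^h\big(\nabla U(Y_0)-\nabla U(Y_t)\big)\,dt .$$

By stationarity, $\|Y_t-Y_0\|_2\le t\|\nabla U(Y_0)\|_2+\sqrt{2dt}\le C\sqrt h$ for $t\le h$. Using a conditional law as before, we can draw $Y'\sim\nu_\infty$ with

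$$\|Y'-\bar Y\|_2\le Ch^{3/2}.$$

**The recursion.** By Section B.1, the second moments of $\bar X,X'$ and the fourth moments of $\bar Y,Y'$ are at most $C$. Lemma 1, (12) and the Cauchy–Schwarz inequality give

$$\mathbb E\rho(X',Y')\le(1-ch)\,\mathbb E\rho(X,Y)+Ch\sqrt{\alpha_0+\sigma}.$$

With this value of $C$, put $\varepsilon=(C/c)\sqrt{\alpha_0+\sigma}$. Taking the infimum over $(X,Y)$ yields

$$W_\rho(\mu_k,\nu_\infty)-\varepsilon\le(1-c\alpha_k)\big(W_\rho(\mu_{k-1},\nu_\infty)-\varepsilon\big).$$

We have $0\le1-c\alpha_k\le e^{-c\alpha_k}$, and $W_\rho(\mu_0,\nu_\infty)\le C$ because $F\le1$. Iterating and using (11),

$$W_2^2(\mu_K,\nu_\infty)\le3W_\rho(\mu_K,\nu_\infty)\le C\exp\Big(-c\sum_{k=1}^K\alpha_k\Big)+3\varepsilon .$$

Taking square roots proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Set

$$T=\frac{K\alpha_0}{2},\qquad \kappa=\frac{\min\{C_0,C_1\}}{3},\qquad C_3=9C_*,\qquad C_4=\max\Big\{\frac2c,\frac{C_*^4}{\kappa}\Big\}.$$

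Pairing $j$ with $N-j$ shows that $\sum_{j=0}^{N-1}\cos(\pi j/N)=1$. Hence $\sum_{k=1}^K\alpha_k=\alpha_0(K+M)/2\ge T$, and Theorem 1 gives

$$W_2(\mu_K,\nu_\infty)\le C_*e^{-T/C_4}+C_*(\alpha_0+\sigma)^{1/4}\le3C_* . \tag{13}$$

If $T\le C_4$, the first term on the right of (6) is at least $9C_*/e>3C_*$, so (6) holds.

If $T>C_4$, the second term on the right of (6) is at least

$$\big(\kappa T(\alpha_0+\sigma)\big)^{1/4}\ge C_*(\alpha_0+\sigma)^{1/4},$$

so (6) follows from (13) term by term.

Finally, (13) gives $W_2(\mu_K,\nu_\infty)\le C_3$, which implies (7). ∎
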